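\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,booktabs,algorithmic,algorithm,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\g}{\mathfrak{g}}
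\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tO}{\widetilde{O}}

\title{Polynomial-Time Learning under an Unknown Continuous Symmetry\\ via the Double-Commutator Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a polynomial of degree $k$ in $d$ Gaussian variables takes on the order of $d^k$ samples. Invariance under a known group $G$ lowers this to $r(G)$, the number of linearly independent invariants. Otto, Zolman, Kutz and Brunton asked whether an \emph{unknown} continuous symmetry also saves data, and studied the question numerically. We prove that it does. For fixed $k\ge4$ and every closed connected $G\subseteq\SO(d)$, one polynomial-time estimator, which is told nothing about $G$, reaches squared error $\varepsilon$ from $\tO((r(G)+\kappa(G)d^{k/2})/\varepsilon)$ samples. Here $\kappa(G)$ measures the size of a set of generators. It is $O(d)$ for all products of classical groups acting on tensors of bounded order in an arbitrary orthonormal basis, and it is at most $4d^3$ for every semisimple group. No eigengap or genericity is required of the target. The proof extends the double-commutator matrix of a covariance to polynomials, and shows that this matrix can be estimated from far fewer samples than the polynomial itself. A convex program converts the estimate into a data augmentation with a computable error certificate. Without noise, iteration recovers the target at a geometric rate. Two lower bounds accompany the result. On a family that our estimator learns from $\tO(d^{k/2+1})$ samples, the previously proposed nuclear-norm program needs $d^{k-o(1)}$. Moreover, an efficient learner with a smaller exponent than $k/2+1$ would solve a testing problem that we prove hard for low-degree polynomials.
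\end{abstract}

\medskip\noindent\textbf{Index Terms}: Symmetry discovery, double commutator, learned data augmentation, sample complexity, Lie groups, low-degree polynomials.

\section{Introduction}\label{sec:intro}

Let $\cH$ be the space of real polynomials of degree at most $k$ on $\R^d$, with the inner product of $L^2(\mathcal N(0,I_d))$. Its dimension is $N=\binom{d+k}{k}$. Let $h(x)\in\cH$ represent evaluation at $x$, so that $\langle h(x),u\rangle=u(x)$. For a labeled example $(x,y)$ with $x\sim\mathcal N(0,I_d)$, the best predictor in $\cH$ is $\theta=\E[y\,h(x)]$, and the excess square loss of $\hat f\in\cH$ is $\|\hat f-\theta\|^2$.

Suppose that $\E[y\mid x]$ is invariant under a closed group $G$ of rotations. Then $\theta$ lies in the subspace $\cH^G$ of invariant polynomials. Write $P_G$ for the orthogonal projector onto $\cH^G$ and $r(G)$ for its rank. The group-averaged estimator
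\begin{equation}\label{eq:avg}
\hat f_G=\frac1n\sum_{i=1}^n y_i\,P_Gh(x_i)
\end{equation}
has error of order $r(G)/n$, against $N/n$ without averaging. Gains of this kind are well understood when $G$ is given~\cite{mei,tj}. Otto et al.~\cite[Sec.~10.1]{otto} ask, for polynomials and Lie groups, ``Can promoting symmetry help us learn an unknown symmetric function using less data?'' We study the following quantitative form of their question.

\begin{problem}[Learning under an Unknown Symmetry]\label{prob}
Suppose that $\theta\in\cH^G$ for an unknown closed connected subgroup $G\subseteq\SO(d)$. How many samples does a polynomial-time algorithm need to find $\hat f$ with $\|\hat f-\theta\|^2\le\varepsilon$?
\end{problem}

\subsection{The Complexity Landscape}

The candidate groups form continuous families with up to order $d^2$ parameters, so a search over a net takes exponential time. For $k=2$ the polynomial is essentially a symmetric matrix $R$. Thornton~\cite{thornton} replaces the search for a symmetry of $R$ by one positive semidefinite matrix, with entries $\Tr(B_a^T[R,[R,B_b]])$ for a basis $\{B_a\}$ of candidate generators. Its kernel consists of the commuting generators, and its quadratic form measures the defect of every other generator.

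Applying this idea to Problem~\ref{prob} appears circular. The matrix is built from the target, and once the target has been estimated there is no data left to save. We escape the circle in two steps. First, the matrix is a \emph{quadratic} functional of $\theta$, and we estimate it with error $\tO(d^{k/2}/n)$, while $\theta$ itself has squared error $d^k/n$. Second, we never extract its kernel, which would require an eigengap. We use the whole matrix to bound the bias of every Brownian data augmentation, and then optimize over augmentations.

\subsection{Contributions}

\begin{enumerate}
\item We bound the double-commutator matrix from both sides using far fewer than $N$ samples (Theorem~\ref{thm:sandwich}).
\item We reduce the choice of an augmentation to a convex program and prove an oracle inequality for it (Theorem~\ref{thm:oracle}). This solves Problem~\ref{prob} with $\tO((r(G)+\kappa(G)d^{k/2})/\varepsilon)$ samples (Corollary~\ref{cor:group}). Without noise the dependence on $\varepsilon$ is essentially logarithmic (Proposition~\ref{prop:exact}).
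\item We bound $\kappa(G)$ for tensor actions, semisimple groups and tori (Theorem~\ref{thm:families}). For tensor actions of bounded order, the price of not knowing $G$ is $\tO(d^{k/2+1})$.
\item We show that the nuclear-norm program of~\cite{otto} can need $d^{k-o(1)}$ samples (Proposition~\ref{prop:nuclear}), and that the exponent $k/2+1$ meets a low-degree barrier (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}

\textbf{Null-space methods.} The identity between the double commutator and a Gram matrix of commutators, and its use as a certificate, are taken from~\cite{thornton}. Gram matrices of Lie derivatives appear earlier for manifolds~\cite{cahill} and for trained models~\cite{liegg,otto}. Those methods find the symmetries of an object that is already known accurately.

\textbf{Promoting symmetry.} The closest work is~\cite{otto}, which minimizes the nuclear norm of the Lie derivative and measures sample complexity by experiment. Augmentations are learned from data in~\cite{wilk,augerino,lieaug}. We know of no earlier polynomial-time guarantee below the ambient exponent $k$ that covers the families of Theorem~\ref{thm:families}.

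\textbf{Adaptation to an unknown group.} Christie and Aston~\cite{christie} treat nonparametric regression in fixed dimension. Soleymani et al.~\cite{soleymani} give efficient algorithms for known compact groups and for discovery among subgroups of a finite group. Tahmasebi and Weber~\cite{tw} discover finite symmetries of dynamical systems. In our setting both the dimension and the continuous family of candidates grow.

\textbf{Multi-index models.} A function of $p$ unknown directions is invariant under a conjugate of $\SO(d-p)$. For this special family and fixed $p$, sharper bounds than ours are known~\cite{chenmeka,leap}. Adapting a smoother to estimated gradients goes back at least to~\cite{hristache}. Our targets may depend equally on all directions.

\textbf{Borrowed techniques.} The square-root gain for quadratic functionals is classical~\cite{bickel} and also underlies tensor unfolding~\cite{mr}. Selecting a linear smoother by an estimate of its risk follows Mallows~\cite{mallows}. Penalizing Lie derivatives along known generators is tangent propagation~\cite{simard}.

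\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $k\ge4$ is fixed and $d\ge k$. The positive constants $c,C,C_0,C_1$ depend only on $k$, and $\tO$ hides powers of $\log(d\,\max\{1,\kappa\}/\varepsilon)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We use Gaussian hypercontractivity~\cite[Ch.~5]{janson} in the form
\begin{equation}\label{eq:hyper}
\|u\|_{L^p}\le p^{k/2}\|u\|\qquad(u\in\cH,\ p\ge2).
\end{equation}

\subsection{The Observation Model}

The learner is given a pilot $f_0\in\cH$ and a scale $\nu>0$ such that
\begin{equation}\label{eq:model}
\|y-f_0(x)\|_{L^p}\le\nu p^{k/2}\qquad\text{for all }p\ge2.
\end{equation}
The default is $f_0=0$ and $\nu=O(1)$. It covers bounded labels, and also polynomials of bounded norm with Gaussian noise. The regression function need not be a polynomial.

We use three independent batches, each of size $n\ge d^2$, and set $\Lambda=(\log n)^{2k+2}$. Batch $j$ gives
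\begin{equation}\label{eq:batch}
\hat\theta_j=f_0+\frac1n\sum_i(y_i-f_0(x_i))h(x_i)=:\theta+z_j.
\end{equation}
Since $\E[h(x)h(x)^T]=I$, we have $\E z_j=0$. By Cauchy--Schwarz, \eqref{eq:hyper} and \eqref{eq:model}, $\E[(y-f_0)^2u^2]\le16^k\nu^2\|u\|^2$ for $u\in\cH$. Therefore
\begin{equation}\label{eq:cov}
\Cov(z_j)\preceq16^k(\nu^2/n)I.
\end{equation}
The following consequence of matrix concentration is proved in Appendix~\ref{app:conc}.

\begin{lemma}[Linear Images of the Noise]\label{lem:conc}
Let $A:\cH\to\R^{p\times q}$ be linear, with $p\le N$ and $q\le d^2$. For a standard Gaussian vector $Z\in\cH$, put
\[
v(A)=\max\{\|\E A(Z)^TA(Z)\|,\|\E A(Z)A(Z)^T\|\}.
\]
Then $\E\|A(z_j)\|^2\le C\nu^2\Lambda\,v(A)/n$.
\end{lemma}

\subsection{The Lie Derivative and Double Commutator}

Let $m=\binom d2$. The matrices $(e_ie_j^T-e_je_i^T)/\sqrt2$, $i<j$, form an orthonormal basis $B_1,\dots,B_m$ of the skew-symmetric matrices $\so(d)$, which we identify with $\R^m$. For $X\in\so(d)$ and $u\in\cH$ define
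\[
L_Xu(x)=\frac{d}{dt}u(e^{tX}x)\Big|_{t=0}=\langle Xx,\nabla u(x)\rangle .
\]
Write $L_a=L_{B_a}$, and let $J(u):\so(d)\to\cH$ be the map $X\mapsto L_Xu$. The \emph{double-commutator matrix} of the target is
\begin{equation}\label{eq:M}
M=J(\theta)^TJ(\theta),\qquad M_{ab}=\langle L_a\theta,L_b\theta\rangle .
\end{equation}
To see the reason for the name, take $\theta(x)=x^TRx$. Then $L_X\theta=x^T[R,X]x$ and $M_{ab}=2\Tr(B_a^T[R,[R,B_b]])$, which is twice the matrix of~\cite{thornton}.

\begin{lemma}[Generator Estimates]\label{lem:gen}
Let $u\in\cH$ and $X\in\so(d)$.
\begin{enumerate}
\item[(i)] $L_X^T=-L_X$, $\ \|L_Xu\|^2\le k\,\E|X\nabla u|^2$, and $\E|\nabla u|^2\le k\|u\|^2$. In particular $\|L_X\|\le k\|X\|$.
\item[(ii)] $\sum_aL_a^TL_a\preceq kd\,I$. On homogeneous harmonic polynomials of degree $k$ this operator equals $k(k+d-2)/2$.
\item[(iii)] $\|L_X\|_F^2\le Cd^{k-1}\|X\|_F^2$.
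\item[(iv)] Both $\sum_a\|L_aL_Xu\|^2$ and $\sum_a\|L_XL_au\|^2$ are at most $3kd\,\|J(u)\|^2\|X\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rotations act isometrically on $\cH$, so $L_X$ is skew. Identify the Hermite component of degree $j\le k$ isometrically with the symmetric $j$-tensors. If $u$ corresponds to $T$, then $L_Xu$ corresponds to $-\sum_{i=1}^jX^{(i)}T$, where $X^{(i)}$ acts in slot $i$. Also $\E|S\nabla u|^2=j\|S^{(1)}T\|^2$ for every matrix $S$. The triangle inequality gives $\|L_Xu\|^2\le j^2\|X^{(1)}T\|^2=j\,\E|X\nabla u|^2$, and $S=I$ gives the gradient bound. All these quantities add over Hermite components.

(ii) The operator is $-\frac12\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$, half the positive spherical Laplacian. On a radial polynomial times a homogeneous harmonic of degree $j\le k$, it equals $j(j+d-2)/2\le kd$. Such products span $\cH$.

(iii) The form $X\mapsto\|L_X\|_F^2$ is invariant under orthogonal conjugation. Sign changes make it diagonal in the basis $\{B_a\}$, and permutations make its diagonal constant. By (ii) its trace is at most $kdN$, so the constant is at most $kdN/m$.

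(iv) Take $\|X\|_F=1$. By (ii), the first sum is at most $kd\|J(u)\|^2$. For the second, use $L_XL_a=L_aL_X-L_{[X,B_a]}$. Since $\sum_aB_aB_a^T=\frac{d-1}{2}I$,
\[
\sum_a\|[X,B_a]\|_F^2\le4\sum_a\|XB_a\|_F^2\le2d.
\]
The second sum is therefore at most $(2kd+4d)\|J(u)\|^2$.
\end{proof}

\subsection{Generator Weights}

A \emph{weight} is a positive semidefinite $m\times m$ matrix $W$. It defines the operator
\begin{equation}\label{eq:delta}
\Delta_W=\sum_{a,b}W_{ab}L_a^TL_b,\qquad\langle\theta,\Delta_W\theta\rangle=\Tr(WM).
\end{equation}
Every weight can be written as $W=\sum_iX_i\otimes X_i$ with $X_i\in\so(d)$. Then $\Delta_W=\sum_iL_{X_i}^TL_{X_i}\succeq0$ and $\Tr W=\sum_i\|X_i\|_F^2$.

\begin{definition}[Generator Cost]\label{def:kappa}
For a closed connected $G\subseteq\SO(d)$ with Lie algebra $\g$, let $\kappa(G)$ be the least trace of a weight $W$ with range in $\g$ such that $\Delta_W\succeq I-P_G$.
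\end{definition}

The cost is finite, because for connected $G$ the common kernel of the $L_X$, $X\in\g$, is $\cH^G$. Both $r(G)$ and $\kappa(G)$ are unchanged by conjugation, and neither depends on the target.

\section{The Convex Reduction}\label{sec:reduction}

Substituting a single $\hat\theta_j$ into~\eqref{eq:M} would introduce a bias that can have order $d^{k-1}/n$. Pairing independent batches removes it. Define
\begin{align}
\widehat M&=\tfrac12\big(J(\hat\theta_1)^TJ(\hat\theta_2)+J(\hat\theta_2)^TJ(\hat\theta_1)\big),\label{eq:Mhat}\\
M^+&=2\widehat M+3\xi I,\qquad \xi=C_0\nu^2\Lambda d^{k/2}/n.\label{eq:Mplus}
\end{align}

\begin{theorem}[Square-Root Estimation]\label{thm:sandwich}
For a sufficiently large $C_0\ge1$, with probability at least $0.95$,
\begin{equation}\label{eq:sandwich}
M+\xi I\preceq M^+\preceq3M+5\xi I.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the range of $J(\theta)$. Its rank is at most $m$. For $\|X\|_F=1$,
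\begin{align*}
\langle X,(\widehat M-M)X\rangle={}&\langle L_X\theta,\Pi L_X(z_1+z_2)\rangle\\
&+\langle L_Xz_1,L_Xz_2\rangle .
\end{align*}
Hence
\begin{equation}\label{eq:rel}
|\langle X,(\widehat M-M)X\rangle|\le\tfrac12\langle X,MX\rangle+E_1+E_2,
\end{equation}
where
\[
E_1=\tfrac12\|\Pi J(z_1+z_2)\|^2,\qquad E_2=\|J(z_1)^TJ(z_2)\|.
\]
We apply Lemma~\ref{lem:conc} three times. Below, $X$ and $w$ have unit norm.

\textit{The mixed term.} For $A(z)=\Pi J(z)$, Lemma~\ref{lem:gen}(i),(ii) give
\begin{align*}
\E\|A(Z)X\|^2&=\|\Pi L_X\|_F^2\le mk^2,\\
\E\|A(Z)^Tw\|^2&=\textstyle\sum_a\|L_a\Pi w\|^2\le kd.
\end{align*}
Thus $\E E_1\le C\nu^2\Lambda d^2/n$, and $d^2\le d^{k/2}$ because $k\ge4$.

\textit{One noise factor.} For $A(z)=J(z)$, the same two quantities are $\|L_X\|_F^2\le Cd^{k-1}$ and at most $kd$. Thus
\[
\E\|J(z_2)\|^2\le C\nu^2\Lambda d^{k-1}/n.
\]

\textit{Two noise factors.} Condition on $z_2$ and take $A(z)=J(z)^TJ(z_2)$. Then
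\begin{align*}
\E\|A(Z)X\|^2&=\textstyle\sum_a\|L_aL_Xz_2\|^2,\\
\E\|A(Z)^TX\|^2&=\textstyle\sum_a\|L_XL_az_2\|^2,
\end{align*}
so $v(A)\le3kd\|J(z_2)\|^2$ by Lemma~\ref{lem:gen}(iv). Averaging over $z_2$ gives $\E E_2^2\le C\nu^4\Lambda^2d^k/n^2$.

By Markov's inequality, $E_1+E_2\le\xi$ with probability at least $0.95$ when $C_0$ is large. On this event~\eqref{eq:rel} yields $\frac12M-\xi I\preceq\widehat M\preceq\frac32M+\xi I$, which is~\eqref{eq:sandwich}.
\end{proof}

We now choose a weight by minimizing
\begin{equation}\label{eq:phi}
\Phi(W)=\Tr(WM^+)+\frac{\nu^2}{n}\Tr e^{-2\Delta_W}
\end{equation}
over $\mathcal K=\{W\succeq0:\Tr W\le N\}$. Let $\widehat W\in\mathcal K$ be optimal up to an additive $\nu^2/n$. The estimator is
\begin{equation}\label{eq:est}
\hat f=e^{-\Delta_{\widehat W}}\hat\theta_3 .
\end{equation}

\begin{theorem}[Certified Oracle Inequality]\label{thm:oracle}
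The estimator~\eqref{eq:est} is computable in polynomial time. Under~\eqref{eq:model} alone, with probability at least $0.9$, we have $\|\hat f-\theta\|^2\le C\,\Phi(\widehat W)$ and
\begin{equation}\label{eq:oracle}
\begin{split}
\Phi(\widehat W)\le10\inf_{W\succeq0}\Big\{&\Tr(WM)+\xi\Tr W\\
&+\frac{\nu^2}{n}\Tr e^{-2\Delta_W}\Big\}.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Condition on the first two batches and assume~\eqref{eq:sandwich}. Put $\Delta=\Delta_{\widehat W}$. The vector $z_3$ is centered and independent of $\Delta$, and $(1-e^{-t})^2\le t$ for $t\ge0$. By~\eqref{eq:cov} and~\eqref{eq:delta},
\begin{align*}
\E\|\hat f-\theta\|^2&=\|(I-e^{-\Delta})\theta\|^2+\E\|e^{-\Delta}z_3\|^2\\
&\le\Tr(\widehat WM)+16^k\frac{\nu^2}{n}\Tr e^{-2\Delta}\\
&\le16^k\Phi(\widehat W).
\end{align*}
Markov's inequality gives the first claim with conditional probability $0.95$.

If $W\succeq0$ and $\Tr W>N$, then $\Phi(W)\ge\xi N\ge\Phi(0)$. The trace constraint therefore does not change the minimum. Constants lie in the kernel of every $\Delta_W$, so $\Phi\ge\nu^2/n$. It follows that $\Phi(\widehat W)\le2\inf_{W\succeq0}\Phi(W)$. The upper bound in~\eqref{eq:sandwich} now gives~\eqref{eq:oracle}.

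\textit{Complexity.} The trace exponential is convex on symmetric matrices, and $\Delta_W$ is linear in $W$, so $\Phi$ is convex. Its gradient has entries
\[
M^+_{ab}-(2\nu^2/n)\Tr(L_a^TL_be^{-2\Delta_W}).
\]
Values and gradients thus require one exponential of an $N\times N$ symmetric matrix. The set $\mathcal K$ contains, and is contained in, explicit balls of polynomially related radii. The ellipsoid method~\cite{gls} finds $\widehat W$ in time polynomial in $N$ and in the bit length of the input.
\end{proof}

\begin{corollary}[Adaptation to an Unknown Group]\label{cor:group}
If $\theta\in\cH^G$ for a closed connected $G\subseteq\SO(d)$, then with probability at least $0.9$,
\begin{equation}\label{eq:main}
\|\hat f-\theta\|^2\le\frac{C_1\nu^2}{n}\Big(r(G)+\kappa(G)\,d^{k/2}\Lambda\log d\Big).
\end{equation}
\end{corollary}

\begin{proof}
Let $W_G$ attain $\kappa(G)$, and put $W=\frac12(\log N)W_G$ in~\eqref{eq:oracle}. Since $L_X\theta=0$ for $X\in\g$, we have $\Tr(WM)=0$. At most $r(G)$ eigenvalues of $\Delta_{W_G}$ are below $1$. Hence $\Tr e^{-2\Delta_W}\le r(G)+1\le2r(G)$.
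\end{proof}

\section{The Reduction is Exact for Noiseless Data}\label{sec:exact}

The bound~\eqref{eq:main} scales with the residual of the pilot and does not involve $\|\theta\|$. The output can therefore serve as a new pilot, even though it is not invariant.

\begin{proposition}[Geometric Recovery]\label{prop:exact}
Let $y=f(x)+\sigma\zeta$, where $f\in\cH^G$, $\|f\|\le1$, $\sigma\ge0$ is known, and $\zeta$ is an independent standard Gaussian. Suppose
\[
\rho^2:=\frac{9C_1}{n}\Big(r(G)+\kappa(G)d^{k/2}\Lambda\log d\Big)\le\frac14.
\]
For an integer $T\ge1$ and $\beta\in(0,1/2)$, a polynomial-time algorithm using $O(nT\log(T/\beta))$ samples returns $f_T$ such that, with probability at least $1-\beta$,
\[
\|f_T-f\|\le2\rho\sigma+2^{-T}.
\]
\end{proposition}

\begin{proof}
Start from $f_0=0$, and suppose $\|f_t-f\|\le\sigma+2^{-t}$. By~\eqref{eq:hyper}, condition~\eqref{eq:model} holds with pilot $f_t$ and scale $\nu_t=2\sigma+2^{-t}$. Run the estimator $O(\log(T/\beta))$ times on fresh data. By Corollary~\ref{cor:group} and Hoeffding's inequality, more than half of the outputs are within $\rho\nu_t/3$ of $f$, except with probability $\beta/T$.

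Following~\cite{ny}, let $f_{t+1}$ be the output at the center of the smallest ball that contains a majority of the outputs. This ball has radius at most $2\rho\nu_t/3$ and contains an accurate output. Thus $\|f_{t+1}-f\|\le\rho\nu_t\le2\rho\sigma+2^{-(t+1)}$, which continues the induction.
\end{proof}

\section{Generator Cost for the Named Families}\label{sec:families}

\begin{definition}[Tensor Action]
A group $G\subseteq\SO(d)$ is a \emph{tensor action of order $\omega$} if it is the image of a representation of a finite product of groups $\SO(p)$, $\mathrm U(p)$, $\mathrm{SU}(p)$ and $\mathrm{Sp}(p)$ in which every irreducible summand of $\mathbb C^d$ occurs in a tensor product of at most $\omega$ defining representations or their duals. The number of factors, their sizes, the multiplicities and the orthonormal basis of $\R^d$ are arbitrary.
\end{definition}

Rotations of a point cloud and the symmetries of a multi-index model have order $1$. Conjugation of matrices, and gauge transformations of matrices on the edges of a graph, have order $2$.

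\begin{theorem}[Cost of the Named Families]\label{thm:families}
Let $G\subseteq\SO(d)$ be closed and connected.
\begin{enumerate}
\item[(i)] If $G$ is a tensor action of order $\omega$, there are $X_i\in\g$ with $\sum_iL_{X_i}^TL_{X_i}\succeq I-P_G$ and $\sum_iX_i^TX_i\preceq\omega^2I_d$. Hence $\kappa(G)\le\omega^2d$.
\item[(ii)] If $G$ is semisimple, then $\kappa(G)\le4d^3$.
\item[(iii)] If $\g$ is spanned by commuting $X_i$ with $e^{2\pi X_i}=I$, then $\kappa(G)\le\sum_i\|X_i\|_F^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:families}. By Corollary~\ref{cor:group}, the sample size is $\tO((r(G)+d^{k/2+1})/\varepsilon)$ for tensor actions of bounded order, and $\tO((r(G)+d^{k/2+3})/\varepsilon)$ for all semisimple groups. In the first case the symmetry may be approximate.

\begin{corollary}[Approximate Symmetry]\label{cor:approx}
For arbitrary $\theta$, with probability at least $0.9$, every tensor action $G$ of every order $\omega$ satisfies
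\begin{align*}
\|\hat f-\theta\|^2\le{}&C\omega^2(\log d)\|\theta-P_G\theta\|^2\\
&+\frac{C\nu^2}{n}\Big(r(G)+\omega^2d^{k/2+1}\Lambda\log d\Big).
\end{align*}
\end{corollary}

\begin{proof}
Repeat the proof of Corollary~\ref{cor:group} with $W_G=\sum_iX_i\otimes X_i$ from Theorem~\ref{thm:families}(i). With $u=\theta-P_G\theta$, Lemma~\ref{lem:gen}(i) gives
\[
\Tr(W_GM)=\sum_i\|L_{X_i}u\|^2\le k^2\omega^2\|u\|^2.\qedhere
\]
\end{proof}

\begin{remark}[Translations in an unknown basis]
For odd $d$, translation of band-limited signals~\cite[Example~3]{mei} is a circle action with frequencies $0,\pm1,\dots,\pm(d-1)/2$. In an invariant monomial the last frequency is determined by the others, so $r(G)=O(d^{k-1})$. Part (iii) gives $\kappa(G)\le d^3/12$. For $k\ge8$, the factor $d$ saved by a translation-invariant model is therefore saved, up to logarithms, without knowledge of the Fourier basis.
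\end{remark}

\section{Complexity Analysis}\label{sec:complexity}

\begin{table}[t]
\centering
\caption{Worst-case sample size for tensor actions of bounded order, omitting logarithms and accuracy}
\label{tab}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Method}&\textbf{Samples}&\textbf{Knows $G$}\\
\midrule
Group averaging&$r(G)$&Yes\\
Unconstrained fit&$d^k$&No\\
Nuclear norm~\cite{otto}&$\ge d^{k-o(1)}$&No\\
\textbf{This paper}&$r(G)+d^{k/2+1}$&No\\
\midrule
Low-degree barrier&$d^{k/2+1-o(1)}$&No\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the comparison. The term $r(G)$ is needed even when $G$ is known, since the problem is then linear regression on $r(G)$ orthonormal features. The two lower bounds in the table come from a single family of targets.

Let $d=8s$. On $\R^4=\mathbb C^2$, let $\psi(w_1,w_2)$ be the unit-norm multiple of $\mathrm{Re}(w_1^{k-1}w_2)$. It is harmonic and homogeneous, so it has pure Hermite degree $k$. It is invariant under $(w_1,w_2)\mapsto(e^{it}w_1,e^{-i(k-1)t}w_2)$. For a $d\times4s$ matrix $V=(V_1,\dots,V_s)$ with orthonormal columns, split into blocks of four, define
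\begin{equation}\label{eq:hard}
\psi_j(x)=\psi(V_j^Tx),\qquad f_V=s^{-1/2}\sum_{j=1}^s\psi_j.
\end{equation}
The $\psi_j$ are orthonormal. The polynomial $f_V$ is invariant under a group $G_V\cong\SO(2)^s\times\SO(4s)$, whose last factor rotates the complement of the range of $V$. This is a tensor action of order $k-1$.

The invariants of $G_V$ are spanned by monomials in the complex block coordinates and their conjugates, times powers of the squared norm on the complement. Every block that appears in an invariant monomial has degree at least two. Hence $r(G_V)\le Cd^{k/2}$, and our estimator needs $\tO(d^{k/2+1}/\varepsilon)$ samples.

\subsection{Comparison to Nuclear-Norm Minimization}

With candidate group $\SO(d)$ and the inner products used here, the program of~\cite{otto} is
\begin{equation}\label{eq:nuc}
\min_{F\in\cH}\|J(F)\|_*\quad\text{subject to}\quad F(x_i)=y_i,\ i\le n.
\end{equation}

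\begin{proposition}[Failure of the Nuclear Norm]\label{prop:nuclear}
Fix $\delta>0$. Let $n\le d^{k-\delta}$ and $y_i=f_V(x_i)$. With probability tending to one as $d\to\infty$, every solution $\widehat F$ of~\eqref{eq:nuc} has $\|\widehat F-f_V\|\ge c$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gen}(ii), every $F\in\cH$ satisfies
\begin{equation}\label{eq:nucup}
\|J(F)\|_*\le\sqrt m\,\|J(F)\|_F\le\sqrt k\,d^{3/2}\|F\|,
\end{equation}
and $\|J(f_V)\|_F^2\ge d$. Since $\E\nabla\psi=0$, the matrix $\E[\nabla f_V\nabla f_V^T]$ is block diagonal in the frame $V$, with blocks of trace $k/s$. Lemma~\ref{lem:gen}(i) gives $\|J(f_V)\|^2\le k^2/s$. Therefore
\begin{equation}\label{eq:nuclow}
\|J(f_V)\|_*\ge\frac{\|J(f_V)\|_F^2}{\|J(f_V)\|}\ge c\,d^{3/2}.
\end{equation}

Next we exhibit a small interpolant. The homogeneous harmonics of degree $k$ form a subspace of dimension $N_k\ge cd^k$. Its reproducing kernel is
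\[
K(x,x')=N_k\frac{|x|^k|x'|^k}{\E|x|^{2k}}\,Q_k\Big(\frac{\langle x,x'\rangle}{|x||x'|}\Big),
\]
where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. By~\cite[Prop.~3]{gmmm}, for $n\le d^{k-\delta}$ independent uniform unit vectors $u_i$, the matrix $(Q_k(\langle u_i,u_j\rangle))_{ij}$ differs from $I$ by $o(1)$ in expected operator norm. With probability $1-o(1)$ all $|x_i|^2$ exceed $d/2$, and hence $(K(x_i,x_j))_{ij}\succeq cd^kI$.

The kernel interpolant $F_0$ then has $\|F_0\|^2\le Cd^{-k}\sum_iy_i^2$, which tends to zero in probability. Optimality and~\eqref{eq:nucup} give $\|J(\widehat F)\|_*\le\|J(F_0)\|_*=o(d^{3/2})$. Apply~\eqref{eq:nucup} to $f_V-\widehat F$ and compare with~\eqref{eq:nuclow}.
\end{proof}

\subsection{A Low-Degree Barrier at the Same Exponent}

Let $\clip(t)=\max\{-1,\min\{1,t\}\}$, $\alpha=(\log d)^{-k}$ and $\lambda=\alpha/\sqrt s$. Let $\mathcal D_V$ be the distribution with Gaussian $x$, labels $y\in\{\pm1\}$, and
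\[
\E[y\mid x]=\clip(\alpha f_V(x)).
\]
It is $G_V$-invariant and satisfies~\eqref{eq:model} with $f_0=0$ and $\nu=1$.

The \emph{planted block problem} in dimension $D=4s+4$ is the following test. We observe independent pairs with $x\sim\mathcal N(0,I_D)$ and $y\in\{\pm1\}$. Under the null, $y$ is a fair sign independent of $x$. Under the alternative, a uniform orthonormal $D\times4$ frame $U$ is drawn once, and
\[
\E[y\mid x,U]=\varphi_U(x):=\clip(2\lambda\psi(U^Tx)).
\]

\begin{theorem}[Low-Degree Barrier]\label{thm:lower}
Fix $\delta\in(0,1/2)$, let $n=\lfloor d^{k/2+1-\delta}\rfloor$, and consider the planted block problem with $2n$ observations as $d\to\infty$.
\begin{enumerate}
\item[(i)] Project the likelihood ratio, in $L^2$ of the null, onto the functions of degree at most $\ell=\lfloor d^{\delta/k}\rfloor$ in the labels, with arbitrary dependence on the inputs. The projection has squared norm $1+o(1)$.
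\item[(ii)] Suppose a learner, given $n$ samples from any $\mathcal D_V$, returns $\hat f\in\cH$ with $\|\hat f-\theta\|^2\le\alpha^2/100$ with probability at least $0.9$. Then one call to it and polynomial extra time give a test with size $o(1)$ and power at least $0.86-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that clipping is negligible. Let $u\in\cH$ with $\|u\|\le2\alpha$, and take $p=(\log d)^2/4$ in~\eqref{eq:hyper}. Then $\E|u|^p\le8^{-p}$. Thus both $\Pr(|u|>1)$ and $\|u-\clip u\|$ are at most $\eta:=8^{-p/2}$, which is smaller than every inverse power of $d$.

(i) The likelihood ratio is $\E_U\prod_i(1+y_i\varphi_U(x_i))$. Terms with different monomials in the labels are orthogonal. The squared norm is therefore
\[
\sum_{j=0}^{\ell}\binom{2n}{j}\E\langle\varphi_U,\varphi_{U'}\rangle^j,
\]
where $U'$ is an independent copy of $U$. If $T$ is the unit tensor of $\psi$, the correlation of $\psi(U^Tx)$ and $\psi(U'^Tx)$ is $\langle T,(U^TU')^{\otimes k}T\rangle$. Hence, for large $d$,
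\[
|\langle\varphi_U,\varphi_{U'}\rangle|\le4\lambda^2\|U^TU'\|_F^k+2\eta .
\]
Each of the $16$ entries of $U^TU'$ is distributed as a coordinate of a uniform unit vector, so its $L^q$ norm is at most $\sqrt{q/D}$ for $q\ge2$. By Minkowski's inequality with $q=kj$, the term of index $j\ge1$ is at most $\tau^j$, where
\[
\tau=2n\big(4\lambda^2(16k\ell/D)^{k/2}+2\eta\big)=O(d^{-\delta/2}).
\]
Summing the geometric series proves (i).

(ii) Draw a Haar orthogonal $d\times d$ matrix $O$. For each observation $(x,y)$, draw $x'\sim\mathcal N(0,I_{4s-4})$ with blocks $x'_2,\dots,x'_s$, and put $\tilde x=O(x,x')$. With probability $1/2$ set $\tilde y=y$. Otherwise let $\tilde y$ be a sign with mean $\clip(2\lambda\sum_{j\ge2}\psi(x'_j))$. Give the first $n$ pairs $(\tilde x,\tilde y)$ to the learner. Project its output $\hat f$ onto the unit ball, which cannot increase the error because $\|\theta\|\le1$. Using the \emph{original} labels of the remaining pairs, reject the null if
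\[
S:=\frac1n\sum_{i>n}y_i\hat f(\tilde x_i)\ge\lambda^2/2.
\]
Given $\hat f$, $O$ and, under the alternative, $U$, the variance of $S$ is at most $1/n=o(\lambda^4)$. Under the null its mean is zero, so the size is $o(1)$.

Under the alternative, $V=O\diag(U,I_{4s-4})$ is a uniform frame. The conditional mean of $\tilde y$ equals $\clip(\alpha f_V(\tilde x))$ unless one of the two clips in its construction is active. Given $(O,U)$, the learner's input is therefore within total variation $2n\eta$ of $n$ samples from $\mathcal D_V$.

For exact samples, success of the learner implies $\|\hat f-\lambda\sum_j\psi_j\|\le\alpha/10+\eta$. By Bessel's inequality, at most $(0.04+o(1))s$ indices then have $\langle\hat f,\psi_j\rangle<\lambda/2$. The joint law of $(V,\hat f)$ is invariant under permutations of the blocks of $V$. Consequently $\langle\hat f,\psi_1\rangle\ge\lambda/2$ with probability at least $0.86-o(1)$. On that event the conditional mean of $S$ is at least $2\lambda\langle\hat f,\psi_1\rangle-\eta\ge\lambda^2-\eta$, and Chebyshev's inequality completes the proof.
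\end{proof}

\begin{remark}[Scope of the barrier]
Part (i) is the usual low-degree evidence that no efficient test exists~\cite{kwb}. It is not a lower bound against all algorithms. Our estimator meets the accuracy in (ii) with $\tO(d^{k/2+1})$ samples, so its exponent is optimal if the planted block problem is hard in this range. The obstruction is not statistical. The regression functions of the $\mathcal D_V$ are $k$-Lipschitz in $V$, so they have a $1/d$-net of size $e^{O(d^2\log d)}$. By Hoeffding's inequality, least squares over that net, followed by projection onto $\cH$, succeeds with $\tO(d^2)$ samples.
\end{remark}

\section{Algorithm}\label{sec:algorithm}

\begin{algorithm}[t]
\caption{Learning with a Selected Augmentation}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Three batches of size $n$, pilot $f_0$, scale $\nu$
\ENSURE Estimate $\hat f$, certificate $\Phi(\widehat W)$
\STATE Form $\hat\theta_1,\hat\theta_2,\hat\theta_3$ by~\eqref{eq:batch}
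\STATE Compute $L_a\hat\theta_1$ and $L_a\hat\theta_2$ for $a=1,\dots,m$
\STATE Assemble $M^+$ by~\eqref{eq:Mhat} and~\eqref{eq:Mplus}
\STATE Minimize~\eqref{eq:phi} over $\mathcal K$ to accuracy $\nu^2/n$, obtaining $\widehat W$
\RETURN $e^{-\Delta_{\widehat W}}\hat\theta_3$ and $\Phi(\widehat W)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects the steps. It receives neither the type of $G$ nor the numbers $r(G)$ and $\kappa(G)$.

The last step is data augmentation. If $X\sim\mathcal N(0,2W)$, then $\E e^{tL_X}=I-t^2\Delta_W+O(t^4)$. Composing many such small rotations shows that $e^{-\Delta_W}u(x)=\E u(gx)$, where $g$ is a Brownian motion on $\SO(d)$ with covariance $2W$, observed at time one. The operator is symmetric, so $e^{-\Delta_W}h(x)=\E h(gx)$. For $f_0=0$, the output is thus~\eqref{eq:avg} with the uniform distribution on $G$ replaced by the learned distribution of $g$.

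\section{Discussion}\label{sec:discussion}

\subsection{Learning without Identifying the Group}

A target can be arbitrarily close to one with a larger symmetry group. The kernel of $M$ therefore cannot be recovered uniformly from any fixed number of samples. Theorem~\ref{thm:oracle} is unaffected, because a generator that nearly fixes $\theta$ may receive weight and is charged for its defect. For the same reason, the range of $\widehat W$ never has to be rounded to a Lie algebra.

\subsection{Open Problems}

\begin{itemize}
\item[(O1)] \textbf{High frequencies.} For general semisimple groups, our exponents are $k/2+1$ from below and $k/2+3$ from above. For tori with very large frequencies, \eqref{eq:main} can be vacuous. Can $\kappa(G)$ be replaced by $d$?
\item[(O2)] \textbf{Finite groups.} For disconnected $G$, Corollary~\ref{cor:group} exploits only the identity component. What is the price of an unknown finite subgroup of $\mathrm O(d)$?
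\item[(O3)] \textbf{Additive noise.} Theorem~\ref{thm:lower} uses binary labels. For a polynomial with additive noise, nonlinear functions of the label carry further information, as in~\cite{chenmeka}. Can they lower the exponent for general groups?
\item[(O4)] \textbf{Other settings.} We do not treat $k=3$, non-Gaussian inputs, or the noncompact candidate groups also considered in~\cite{otto}.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

An unknown continuous symmetry reduces the sample complexity of polynomial regression, and the reduction is attainable in polynomial time. For tensor actions of bounded order, $\tO(r(G)+d^{k/2+1})$ samples replace $d^k$. The first term is necessary even for a known group, and the second matches a low-degree barrier. The saving is possible because the double-commutator matrix can be estimated well before the target can, and because it bounds the bias of a family of augmentations over which the resulting risk bound is convex.

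\appendix
\titleformat{\section}{\normalfont\large\scshape\centering}{\appendixname~\thesection.}{0.5em}{}

\section{Proof of the concentration lemma}\label{app:conc}

We use the following result of Tropp~\cite[Thm.~I]{tropp}. Let $Y=\sum_iS_i$ be a sum of independent centered $p\times q$ random matrices. Put
\begin{gather*}
v=\max\{\|\E Y^TY\|,\|\E YY^T\|\},\\
L^2=\E\max_i\|S_i\|^2,\qquad K=4(1+2\lceil\log(p+q)\rceil).
\end{gather*}
Then $(\E\|Y\|^2)^{1/2}\le\sqrt{Kv}+KL$.

Write $z_j=\frac1n\sum_i\zeta_i$, where $\zeta_i$ is the centered version of $(y_i-f_0(x_i))h(x_i)$. Take $S_i=A(\zeta_i)/n$. Here $K\le C\log n$.

\emph{Variance.} For fixed $w$, the map $z\mapsto\|A(z)w\|^2$ is a positive semidefinite quadratic form. By~\eqref{eq:cov}, its mean at $z_j$ is at most $16^k\nu^2/n$ times its mean at $Z$. The same holds for $A(z)^T$. Thus $v\le C\nu^2v(A)/n$.

\emph{Largest summand.} The entries of $A(h(x))$ belong to $\cH$, and
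\[
\E\|A(h(x))\|_F^2=\E\|A(Z)\|_F^2\le q\,v(A).
\]
Let $t=\log n\ge2$. Apply~\eqref{eq:hyper} to each entry and Minkowski's inequality to the sum of squares. The $L^{2t}$ norm of $\|A(h(x))\|_F$ is then at most $(2t)^{k/2}\sqrt{q\,v(A)}$. H\"older's inequality, \eqref{eq:model} and centering give
\[
(\E\|A(\zeta_i)\|_F^t)^{1/t}\le2\nu(2t)^k\sqrt{q\,v(A)}.
\]
Bound the maximum by the sum of $t$-th powers. Since $n^{2/t}=e^2$ and $q\le d^2\le n$,
\[
L^2\le\frac{4e^2\nu^2(2t)^{2k}q\,v(A)}{n^2}\le\frac{C\nu^2t^{2k}v(A)}{n}.
\]
Substitution proves Lemma~\ref{lem:conc}. \qed

\section{Cost proofs for the named families}\label{app:families}

We use standard facts on roots and weights~\cite{humphreys}. In particular, for an orthonormal basis $\{Y\}$ of a compact Lie algebra under an invariant inner product, the Casimir operator $-\sum Y^2$ acts on the irreducible module of highest weight $\mu$ as the scalar
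\begin{equation}\label{eq:casimir}
\langle\mu,\mu\rangle+\sum_{\gamma>0}\langle\mu,\gamma\rangle,
\end{equation}
where the sum runs over the positive roots.

\subsection{Tensor actions}

For each factor, scale the trace form so that the Casimir operator equals $1$ on the defining representation. Up to this scaling, \eqref{eq:casimir} reads
\begin{align*}
\SO(p)&:\ \textstyle\sum_i\mu_i(\mu_i+p-2i),\\
\mathrm{Sp}(p)&:\ \textstyle\sum_i\mu_i(\mu_i+2p+2-2i),\\
\mathrm U(p)&:\ \textstyle\sum_i\mu_i^2+\sum_{i<j}(\mu_i-\mu_j),\\
\mathrm{SU}(p)&:\ \textstyle\sum_{i<j}\big[(\mu_i-\mu_j)^2/p+(\mu_i-\mu_j)\big],
\end{align*}
with $\mu$ a dominant integer vector. The defining representations and their duals give $p-1$, $2p+1$, $p$ and $(p^2-1)/p$.

These are the smallest values on nontrivial irreducible representations. In the first two rows all terms are nonnegative, and the first term already reaches the stated value. In the last two rows a nonconstant $\mu$ has at least $p-1$ positive differences. A nonzero constant $\mu$ for $\mathrm U(p)$ has $\sum_i\mu_i^2\ge p$.

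Let the $X_i$ be the images in $\so(d)$ of the orthonormal bases of all factors. Then $\sum_iL_{X_i}^TL_{X_i}$ is the sum of the Casimir operators. It is at least $1$ on each nontrivial irreducible summand of $\cH\otimes\mathbb C$, so it dominates $I-P_G$.

On a tensor product of $j\le\omega$ defining or dual representations, Cauchy--Schwarz over the slots gives
\[
\sum_Y\|Yw\|^2\le j\sum_{l=1}^j\sum_Y\|Y^{(l)}w\|^2=j^2\|w\|^2.
\]
The sum of the Casimir operators is therefore at most $\omega^2$ on each irreducible summand of $\mathbb C^d$. This says $\sum_iX_i^TX_i\preceq\omega^2I_d$. Taking traces proves (i).

\subsection{Semisimple groups}

Decompose $\g$ into simple ideals $\g_i$ of rank $l_i$, and use the Frobenius inner product. Regard each coroot $H_\gamma$ as a Hermitian $d\times d$ matrix. Let $h_i$ be the largest value of $\|H_\gamma\|_F^2$ over the roots of $\g_i$.

\emph{Gap.} Let $\mu\ne0$ be a dominant integral weight of $\g_i$. For every positive root, $\mu(H_\gamma)$ is a nonnegative integer and $\langle\mu,\gamma\rangle=2\mu(H_\gamma)/\|H_\gamma\|_F^2$. Some simple root $\gamma_0$ has $\langle\mu,\gamma_0\rangle>0$. The sum of the simple roots along a path in the Dynkin diagram is a root. The paths starting at $\gamma_0$ thus give $l_i$ positive roots with $\mu(H_\gamma)\ge1$. By~\eqref{eq:casimir}, the Casimir operator of $\g_i$ is at least $2l_i/h_i$ on every nontrivial irreducible module.

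Let $W$ be the sum over $i$ of $h_i/(2l_i)$ times the projector onto $\g_i$. Then $\Delta_W\succeq I-P_G$. The classification of simple Lie algebras gives $\dim\g_i\le4l_i^2$, so
\begin{equation}\label{eq:ss1}
\kappa(G)\le\Tr W\le2\sum_il_ih_i.
\end{equation}

\emph{Size of the coroots.} Each Dynkin diagram is a tree, so it has at least $l_i/2$ pairwise nonadjacent nodes. Let $\mathcal S$ be the union of these sets. Squared coroot lengths within one ideal differ by a factor of at most $3$. Hence
\begin{equation}\label{eq:ss2}
\sum_il_ih_i\le6\sum_{\gamma\in\mathcal S}\|H_\gamma\|_F^2.
\end{equation}
The copies of $\mathfrak{sl}_2$ attached to the roots in $\mathcal S$ commute. Under their direct sum, $\mathbb C^d$ splits into tensor products of irreducible modules. On a summand with factor dimensions $n_\gamma$ and total dimension $p=\prod_\gamma n_\gamma$,
\[
\sum_{\gamma\in\mathcal S}\Tr H_\gamma^2=\frac p3\sum_{\gamma\in\mathcal S}(n_\gamma^2-1)\le\frac{p^3}{3}.
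\]
The dimensions $p$ sum to $d$, so $\sum_{\gamma\in\mathcal S}\|H_\gamma\|_F^2\le d^3/3$. Together with~\eqref{eq:ss1} and~\eqref{eq:ss2}, this proves (ii).

\subsection{Tori}

The skew operators $L_{X_i}$ commute, and their eigenvalues lie in $\sqrt{-1}\,\mathbb Z$ because $e^{2\pi X_i}=I$. Thus $\sum_iL_{X_i}^TL_{X_i}$ has nonnegative integer eigenvalues. Its kernel is $\cH^G$, so it dominates $I-P_G$. This proves (iii). \qed

\end{document}
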